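# Beating the Doubling Bound for Crossing Supermodular Network Design in Mixed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of covering a crossing supermodular function at minimum cost when both directed and undirected edges may be bought. Factor 2 is known for either kind of edge alone. For mixed graphs the known factor is 4, obtained by doubling each undirected edge. We show that doubling can be beaten. When no requirement exceeds 1, as in raising the edge connectivity of a mixed graph by one, we give a deterministic factor 3 approximation. For arbitrary integer requirements, as in the minimum cost $k$-edge connected spanning subgraph problem, we give a randomized algorithm with expected factor $4-10^{-18}$. Both bounds are relative to the cut LP and allow arbitrary nonnegative costs. Both extend to covering any two intersecting supermodular functions at once. For that extension with unit requirements, the integrality gap is exactly 3.

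## 1 Introduction

Edge connectivity design problems with crossing supermodular requirements can be approximated within a factor 2 in directed graphs, and also in undirected graphs. The two results have unrelated proofs. In a mixed graph the known approach replaces each undirected edge by two opposite directed edges and pays for both, which gives factor 4. This paper asks whether that second factor of 2 is real: can the integrality gap of the mixed cut LP be as large as 4? We prove that it cannot. The gap is at most 3 for unit requirements, and it is bounded away from 4 for all requirements. Both proofs give polynomial-time algorithms.

### Previous Work

Frank showed that a cheapest directed cover of an intersecting supermodular function can be found exactly [4]. A crossing supermodular function splits into two intersecting ones. Melkonian and Tardos used this to get factor 2 in directed graphs [14], extending algorithms for strong connectivity [6] and $k$-edge connectivity [12]. Gabow observed that Jain's iterated rounding [11] gives factor 2 when all edges are undirected [7].

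Our starting point is the last section of [7], which treats mixed graphs. It records the doubling reduction, and shows that Jain's method does not improve on it. For every $k>1$, the problem of raising the connectivity from $k-1$ to $k$ has optimum extreme points whose fractional coordinates all equal $2/n$, where $n$ is the number of vertices. For $k=1$ the largest coordinate can be $1/4$.

We know of two improvements on factor 4, both confined to requirements that come from strong connectivity. First, an arborescence uses an undirected edge in only one direction. So for $k=1$ the algorithm of [6] is within factor 2 of the integer optimum, although this argument does not bound the gap of the cut LP. Second, Hajiaghayi and Yun recently obtained factor $2-2^{-3\cdot 10^{11}}$ for directed strong connectivity, relative to the LP [8]. Doubling this puts the mixed gap for $k=1$ just below 4. We know of no bound below 4 for mixed $k$-edge connected subgraphs when $k\ge 2$, even for augmentation by one.

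One way to improve on two separate covers is to sample them independently and count the edges they share [9, 13]. An edge of value $x_e$ is then shared with probability about $x_e^2$. This saving vanishes on Gabow's extreme points.

### Our Results

Suppose a feasible LP solution spends $D$ on directed edges and $U$ on undirected edges. Doubling gives an integral solution of cost at most $2D+4U$. We prove the following, in the oracle model of Section 2.

* If no requirement exceeds 1, a deterministic algorithm achieves cost $2D+3U$ (Theorem 3.1). For every $k$, this is a 3-approximation for raising the connectivity of a mixed graph from $k-1$ to $k$. It also gives a 3-approximation for $k$-edge connectivity when edges may be bought any number of times.
* For arbitrary integer requirements and integer bounds on the edges, a randomized algorithm achieves expected cost $(4-10^{-18})(D+U)$ (Theorem 5.1). The constant does not depend on the requirements or the costs. We have not optimized it.

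Both theorems hold for any two intersecting supermodular functions, related or not. In that generality the factor 3 cannot be lowered (Theorem 4.1). For a single crossing supermodular function we do not determine the gap. The best lower bound we know is 2.

The two algorithms rest on one observation. Doubling can pay for an undirected edge four times, once in each direction for each of two functions. A dual solution charges both directions of an edge only if the edge joins two disjoint dual sets. Such edges can be exchanged for one another, much like the edges of a spanning tree, so the two covers can be steered toward the same ones. For unit requirements the exchanges are governed by a graphic matroid. For general requirements we show that such edges can be chosen almost independently (Lemma 5.2).

Several tools come from elsewhere. Section 3 starts from Frank's greedy dual [4]. The trace argument in Lemma 5.2 is a weighted form of the one behind sub-isotropic rounding [2, 3]. Lemma 5.3 is a weak, weighted relative of the spread lemma [1, 5]. Its proof tests elements in order of weight with a common random number and bounds the information in each prefix. Hajiaghayi and Yun use these two devices to couple arborescences [8].

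Section 2 sets up the problem. Section 3 treats unit requirements, and Section 4 gives the tight example. Section 5 treats arbitrary requirements.

### Terminology

A mixed graph $G=(V,A,E)$ has a set $A$ of directed *arcs* and a set $E$ of undirected *edges*. A *link* is an arc or an edge. Parallel links are allowed and loops are not. An arc *covers* a vertex set $S$ if it enters $S$. An edge covers $S$ if it has exactly one end in $S$. For a vector $x$ on the links, $d_x(S)$ is the total value of the links covering $S$. In a digraph we write $\rho_x(S)$ instead.

Two sets *overlap* if they intersect and neither contains the other. They *cross* if in addition their union is not $V$. A family is *laminar* if no two of its members overlap. For a vector $w$ and a set $Y$ we write $w(Y)=\sum_{a\in Y}w_a$. Expectation is denoted by $\mathbf E$.

## 2 Mixed Supermodular Cut Problems

Let $f$ be an integer-valued function on a family $\mathcal C\subseteq 2^V$. It is *crossing supermodular* if any two crossing members $S,T$ satisfy $S\cap T,\ S\cup T\in\mathcal C$ and
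$$f(S)+f(T)\le f(S\cap T)+f(S\cup T).$$
It is *intersecting supermodular* if the same holds for any two overlapping members.

A *mixed supermodular cut problem* consists of a mixed graph, costs $c\ge 0$, a crossing supermodular $f$, and integer bounds $0\le\underline b\le\overline b$ on the links. Upper bounds may be infinite. We seek a cheapest integral solution of
$$
(LP)\qquad \text{minimize } c\cdot x\quad\text{subject to}\quad d_x(S)\ge f(S)\ \ (S\in\mathcal C),\qquad \underline b\le x\le\overline b .
$$
For a feasible $x$ we write $D=\sum_{a\in A}c_ax_a$ and $U=\sum_{e\in E}c_ex_e$.

Here are three examples. In each, $\mathcal C$ consists of all nonempty proper subsets of $V$.

(a) The *minimum cost $k$-edge connected spanning subgraph* problem has $f\equiv k$ and $0\le x\le 1$.

(b) In *augmentation by one* we are given a $(k-1)$-edge connected mixed graph $H$ on $V$, and must make it $k$-edge connected. Here $f(S)=k-d_H(S)\le 1$. The extreme points of [7] with value $2/n$ arise in this problem.

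(c) The *multi-subgraph* version of (a) has no upper bounds. If $x$ is feasible then $x/k$ is feasible for $f\equiv 1$. Conversely, $k$ copies of a solution for $f\equiv1$ solve the original problem. So a bound relative to (LP) for $k=1$ carries over to every $k$.

Running times assume the following oracle. Given nonnegative arc weights $w$ and disjoint sets $V_1,V_2$, it minimizes $\rho_w(S)-f(S)$ over the members $S\in\mathcal C$ with $V_1\subseteq S\subseteq V-V_2$. In (a)–(c) this reduces to minimum cut computations.

### Rooted problems

Given a feasible vector, buy its integer part and subtract the resulting coverage from $f$. Coverage is submodular, so $f$ stays crossing supermodular. Let $x$ be the fractional part, and delete the links where it is 0. Any subset of the remaining links can be added without violating the bounds. All our guarantees have coefficients at least 1, so it suffices to prove them for this residual instance. From now on $0<x<1$, and each link may be bought once.

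Fix a vertex $r$. A *rooted problem* is an intersecting supermodular function $p$ on a family $\mathcal P$ of nonempty subsets of $V-r$. It is to be covered either in $G$, or in $G$ with all arcs reversed. The function $f$ splits into two rooted problems. The first is $f$ on the members avoiding $r$. The second is $S\mapsto f(V-S)$ on the complements of the members containing $r$, with arcs reversed. (The sets $\emptyset$ and $V$ can be ignored in a feasible instance.)

A *two-sided problem* is any pair of rooted problems on the same mixed graph. A set of links, or a fractional vector $x$, solves it if it satisfies both. We prove our theorems for two-sided problems.

Consider one rooted problem. Let $K$ consist of the arcs of $A$, suitably oriented, and two opposite arcs of cost $c_e$ for each edge $e$. Define
$$Z=\{z\in[0,1]^K:\ \rho_z(S)\ge p(S)\text{ for all }S\in\mathcal P\}.$$
A *cover* is a set $B\subseteq K$ whose incidence vector lies in $Z$. We let $\bar B\subseteq E$ denote the set of edges having at least one arc in $B$. For $z\in Z$, a set $S\in\mathcal P$ is *tight* if $\rho_z(S)=p(S)$, and an arc is *fractional* if $0<z_a<1$. Given weights $y_S\ge0$ on sets, the *load* $\ell(a)$ of an arc is the total weight of the sets it enters.

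We need three standard facts.

**Proposition 2.1** *Let $z\in Z$.*

*(i) The vertices of $Z$ are integral* ([4], [16, Ch. 60]).

*(ii) If $z$ minimizes a linear function $c'\cdot z$ over $Z$, there are weights $y\ge0$ on a laminar family of tight sets such that $\ell(a)=c'_a$ for every fractional arc $a$.*

*(iii) Let $\mathcal L$ be a maximal laminar family of tight sets. Let $d$ be a vector supported on the fractional arcs, with $\rho_d(S)=0$ for all $S\in\mathcal L$. Then $z\pm\delta d\in Z$ for small $\delta>0$.*

**Proof:** (ii) The dual maximizes $\sum_S y_Sp(S)-\sum_a\max\{0,\ell(a)-c'_a\}$. Moving weight from two overlapping sets to their intersection and union raises no load and does not lower the objective. So among optimum duals of a given total weight, one maximizing $\sum y_S|S|^2$ has laminar support. Now apply complementary slackness.

(iii) It suffices to show $\rho_d(X)=0$ for every tight $X$. Take a counterexample $X$ overlapping the fewest members of $\mathcal L$. By maximality it overlaps some $S\in\mathcal L$. Supermodularity makes $X\cap S$ and $X\cup S$ tight, and forces $z=0$ on all arcs between $X-S$ and $S-X$. Hence $\rho_d(X)=\rho_d(X\cap S)+\rho_d(X\cup S)-\rho_d(S)$. Both $X\cap S$ and $X\cup S$ overlap fewer members of $\mathcal L$ than $X$ does, so the right side is 0. □

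Let $\bar x\in Z$ be obtained by giving each arc the value of its link. Then $c\cdot\bar x=D+2U$. By (i), each rooted problem has a cover of at most this cost, and a cheapest cover can be found in polynomial time. Adding the two covers gives the doubling bound $2D+4U$.

### Layers

Let $y\ge0$ be weights on a laminar family $\mathcal L$. For $S\in\mathcal L$, let $t_S$ be the total weight of the proper supersets of $S$. For $t\ge0$ define the *layer*
$$\mathcal S_t=\{S\in\mathcal L:\ t_S\le t<t_S+y_S\}.$$
Its members are pairwise disjoint. Let $V_t$ be their union. A link *bridges* the layer if its ends lie in two different members.

Let $h(v)$ be the total weight of the sets containing $v$, and $h(u,v)$ that of the sets containing both $u$ and $v$. Then $v\in V_t$ exactly when $t<h(v)$. Also $u$ and $v$ lie in a common member of $\mathcal S_t$ exactly when $t<h(u,v)$. Note that $\ell(uv)=h(v)-h(u,v)$. Define
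$$m(uv)=\min\{\ell(uv),\ell(vu)\}=\min\{h(u),h(v)\}-h(u,v).$$
Regarding $t$ as time, we get the following.

**Proposition 2.2** *We have $\int|\mathcal S_t|\,dt=\sum_Sy_S$ and $\int|V_t|\,dt=\sum_v h(v)$. An arc $uv$ enters a member of the layer for total time $\ell(uv)$. An edge $uv$ covers some member for total time $\max\{\ell(uv),\ell(vu)\}$. A link $uv$ bridges the layer for total time $m(uv)$.* □

## 3 Unit Requirements

In this section we remove one of the four payments for each undirected edge.

**Theorem 3.1** *Let $x$ be a fractional solution of a two-sided problem in which no requirement exceeds 1. A solution of cost at most $2D+3U$ can be found in deterministic polynomial time. Hence mixed supermodular cut problems with $f\le 1$ have a 3-approximation relative to (LP), and so do problems (b) and (c).*

The plan is to buy a set $R\subseteq E$ for the use of both rooted problems, and then complete each one separately. We first show that the cost of a completion is controlled by a graphic matroid. We then choose $R$ by matroid intersection.

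Fix one rooted problem, and keep in $\mathcal P$ only the sets of requirement 1. This family still contains the union and intersection of any two intersecting members. So does the subfamily of members not entered by a given set of arcs.

Run the first phase of Frank's algorithm [4]. Start with $y=0$ and $F=\emptyset$. While some member of $\mathcal P$ is not entered by $F$, choose a minimal such member $S$. Raise $y_S$, possibly by 0, until some arc $a_S\in K$ entering $S$ has load equal to its cost. Add $a_S$ to $F$.

Let $\mathcal L$ be the family of chosen sets. By minimality, a chosen set is contained in every later chosen set that it meets. So $\mathcal L$ is laminar. No load exceeds the cost of its arc, and equality holds on $F$. For each $S\in\mathcal L$ we also have:

(P1) If $T\in\mathcal L$ and $T\subsetneq S$, then $a_T$ has both ends in $S$.

(P2) Every $X\in\mathcal P$ with $X\subsetneq S$ is entered by some $a_T$ with $T\subsetneq S$.

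Indeed, when $S$ was chosen it was not entered by $F$, while every smaller member of $\mathcal P$ inside it was.

For $R\subseteq E$, form a graph whose nodes are the members of $\mathcal S_t$ and whose edges are the edges of $R$ bridging that layer. Let $n_t(R)$ be its number of connected components.

**Lemma 3.2** *For any $R\subseteq E$ we can find $F'\subseteq F$ such that every member of $\mathcal P$ is covered by $R$ or entered by $F'$, and $c(F')\le\int n_t(R)\,dt$.*

**Proof:** Examine the arcs $a_S$ in nondecreasing order of $t_S$. Delete an arc if the remaining arcs, together with $R$, still cover $\mathcal P$. Let $F'$ be the result. Each $a\in F'$ has a witness $X_a\in\mathcal P$. This set is not covered by $R$, and $a$ was the only arc entering it when $a$ was examined.

The cost of an arc of $F'$ equals its load. By Proposition 2.2, it suffices to fix $t$ and show that at most one arc of $F'$ enters the members of any one component. Let $C$ be the union of the members in a component, and suppose $a=a_W\in F'$ enters one of them, say $S$. We claim $X_a\supseteq C$.

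By (P1) we have $W\supseteq S$, so $t_W\le t$. If $T\in\mathcal L$ is properly contained in a member of $\mathcal S_t$, then $t_T>t$. So all such arcs $a_T$ differ from $a$ and were still present when $a$ was examined. Now suppose $X_a$ meets a member $S'$ of the layer without containing it. By (P2) and (P1), one of these arcs enters $X_a\cap S'$ from inside $S'$. It therefore enters $X_a$, which is impossible. Thus $X_a$ contains every member of the layer that it meets. It meets $S$ at the head of $a$, and no edge of $R$ covers it. The claim follows.

Suppose a second arc $b\in F'$ enters a member of the same component. Then $X_a\cap X_b\supseteq C$, so $X_a\cup X_b\in\mathcal P$. This union is not covered by $R$, so an arc of $F'$ enters it. That arc enters $X_a$ or $X_b$, so it is $a$ or $b$. Its head is then in $C$, so it enters both $X_a$ and $X_b$. This contradicts the choice of the witnesses. □

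Let $N$ be a new copy of the complete graph on $V$. Give the multigraph $(V,E\cup N)$ the weights
$$w(uv)=\min\{h(u),h(v)\}\quad(uv\in E),\qquad w(uv)=h(u,v)\quad(uv\in N).$$
Let $Y_t$ be the set of its elements of weight greater than $t$. It consists of the edges of $E$ inside $V_t$ and the elements of $N$ inside members of $\mathcal S_t$. Put $\Lambda=\sum_vh(v)$.

Let $Q\subseteq E\cup N$ be a forest and let $R=Q\cap E$. The forest $(V_t,Q\cap Y_t)$ has at least $n_t(R)$ components, so $|Q\cap Y_t|\le|V_t|-n_t(R)$. Integrating and using Lemma 3.2, we can complete $R$ at cost
$$c(F')\le\Lambda-w(Q).\tag{1}$$

**Lemma 3.3** *The forest polytope of $(V,E\cup N)$ contains a point $\xi$ with $\xi_e\le x_e$ for all $e\in E$ and $w\cdot\xi\ge\Lambda-(D+U)$.*

**Proof:** The points of the forest polytope that are bounded by $x$ on $E$ form a polymatroid [16, Ch. 44]. Its rank function is
$$g(Y)=\min\{\operatorname{rank}(Y')+x(Y-Y'):\ Y\cap N\subseteq Y'\subseteq Y\}.$$
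By the greedy algorithm, the maximum of $w\cdot\xi$ over this polymatroid is $\int g(Y_t)\,dt$.

Fix $t$ and let $Y'$ attain the minimum for $Y_t$. Say $(V_t,Y')$ has $j$ components, so $\operatorname{rank}(Y')=|V_t|-j$. Each component is a union of members of $\mathcal S_t$. Pick one member from each component. Each picked set $S$ has $d_x(S)\ge1$. A link that covers two picked sets is an edge of $Y_t-Y'$. So, if $\chi_t$ is the total $x$-value of the links covering some member of $\mathcal S_t$,
$$j\le\chi_t+x(Y_t-Y').$$
This says $g(Y_t)\ge|V_t|-\chi_t$. No load exceeds its cost, so Proposition 2.2 gives $\int\chi_t\,dt\le D+U$. □

Now carry out this construction for both rooted problems. We get $N_i$, $w_i$, $\Lambda_i$ and $\xi^i$ for $i=1,2$. On the ground set $E\cup N_1\cup N_2$, let the matroid $M_i$ have as independent sets those whose intersection with $E\cup N_i$ is a forest. Define weights
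$$w^*=w_1+w_2-c\ \text{ on }E,\qquad w^*=w_i\ \text{ on }N_i .$$
Find a common independent set $Q$ of maximum weight. Buy $R=Q\cap E$ and both completions. By (1), the total cost is at most
$$\Lambda_1+\Lambda_2-w^*(Q).\tag{2}$$

To bound $w^*(Q)$ we build a point $\xi$ of both matroid polytopes. Start with $\xi=\xi^i$ on $N_i$. For each $e\in E$ set $\xi_e=\min\{\xi^1_e,\xi^2_e\}$, and move the excess $\xi^i_e-\xi_e$ to the element of $N_i$ parallel to $e$. Moving value between parallel elements keeps a point in the forest polytope. Each unit moved loses $w_i$-weight $m_i(e)\le c_e$. Hence
$$w^*\cdot\xi\ \ge\ w_1\cdot\xi^1+w_2\cdot\xi^2-\sum_{e\in E}c_e\max\{\xi^1_e,\xi^2_e\}\ \ge\ \Lambda_1+\Lambda_2-2(D+U)-U.$$
By Edmonds' theorem, the intersection of two matroid polytopes is integral [16, Ch. 41]. So $w^*(Q)\ge w^*\cdot\xi$, and (2) is at most $2D+3U$. This proves Theorem 3.1.

## 4 Tight Example

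The proof above used no relation between the two rooted problems. We now show that any argument of this kind must stop at 3.

**Theorem 4.1** *For every integer $L\ge1$ there is a two-sided problem with unit requirements and no arcs that has a fractional solution of cost $L$ and no integral solution of cost less than $3L-2$. Hence the integrality gap for two-sided problems with unit requirements is exactly 3.*

**Proof:** The graph has vertices $r$, $s$ and disjoint edges $u_{ij}v_{ij}$, for $i\in\mathbf Z_{2L}$ and $1\le j\le L$. The $L$ edges with first index $i$ form *class $i$*. Every edge has cost 1 and value $1/(2L)$, so $U=L$.

Let $C_i=\{u_{ij},\,v_{i-1,j}:1\le j\le L\}$. The classes join the sets $C_i$ in a cycle. The first rooted problem requires us to cover every nonempty union of sets $C_i$ with $i\ne0$. Such a union is covered by at least two whole classes, so it has fractional coverage at least 1. An integral solution can miss at most one class.

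The second rooted problem has one set for each choice of indices $j_i\in\{1,\dots,L\}$, $i\in\mathbf Z_{2L}$, namely
$$\{s\}\cup\{u_{ij}:j\le j_i\}\cup\{v_{ij}:j<j_i\}.$$
These sets are closed under union and intersection. Such a set is covered by exactly the edges $u_{ij_i}v_{ij_i}$, so it has fractional coverage 1. An integral solution must contain a whole class. Otherwise we could let each $j_i$ index a missing edge.

An integral solution thus contains a whole class and meets at least $2L-2$ others. □

This example is not a lower bound for (LP), because we have not derived the two problems from one crossing supermodular function. For (LP), an undirected cycle with $f\equiv 1$ and $x\equiv 1/2$ gives a gap approaching 2.

## 5 Arbitrary Requirements

We now drop the restriction on the requirements.

**Theorem 5.1** *Let $\varepsilon=10^{-18}$. Given a fractional solution $x$ of a two-sided problem, a randomized polynomial-time algorithm finds a solution of expected cost at most $(4-\varepsilon)(D+U)$. Hence every mixed supermodular cut problem has integrality gap at most $4-\varepsilon$, and an approximation algorithm with this expected ratio.*

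A *sample* is a random set $R\subseteq E$ that contains each edge $e$ independently with probability $x_e$. Let $\theta=10^{-13}/4$. The algorithm is as follows.

1. Find a cheapest cover for each rooted problem. If their costs total at most $(4-\varepsilon)(D+U)$, return their links.
2. Otherwise draw a sample $R$. Find a cheapest cover $B_1$ for the first problem, with the costs of the edges of $R$ multiplied by $1-\theta$. Break ties by a fixed rule.
3. Restore the costs, and then make the edges of $\bar B_1$ free. Find a cheapest cover $B_2$ for the second problem. Return the links of $B_1$ and $B_2$.

The analysis shows that a cover can be made to follow a sample at no extra cost. This is false for some rooted problems. For the second problem of Section 4, a minimal cover is one class, which meets a sample in a vanishing fraction of its edges. But that problem uses each edge in only one direction, so its optimum is far below $D+2U$. Lemma 5.4 shows that a cheap optimum is the only obstacle. The distributions constructed below serve only in the analysis and need not be computable.

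### Spread covers

The following lemma is the core of the proof. It rounds a point of $Z$ so that, apart from arcs of small total $m$-value, no set of arcs is much more likely to be chosen than under independent rounding.

**Lemma 5.2** *Let $z\in Z$, and let $y\ge0$ be weights on a laminar family of tight sets. Let $\mu>0$ and $\kappa=2(1+1/\mu)$. There is a random pair $B'\subseteq B$, with $B$ a cover, such that*

*(i) $\Pr[a\in B]=z_a$ for every $a\in K$;*

*(ii) $\Pr[I\subseteq B']\le\prod_{a\in I}\kappa z_a$ for every $I\subseteq K$;*

*(iii) $\mathbf E\,m(B-B')\le\mu\sum_Sy_S$.*

**Proof:** These are linear conditions on a distribution over finitely many pairs. By Farkas' lemma it suffices to take any $\tau\in\mathbf R^K$, $\lambda_I\ge0$ and $\nu\ge0$, and find one pair with
$$\tau(B)+\sum_{I\subseteq B'}\lambda_I+\nu\,m(B-B')\ \le\ \tau\cdot z+\sum_I\lambda_I\prod_{a\in I}\kappa z_a+\nu\mu\sum_Sy_S.\tag{3}$$
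By continuity we may assume that every $\lambda_I$ is positive.

Let $\eta=2/\kappa=\mu/(1+\mu)$. Define $\psi(t)=1-(1-t/\eta)^2$ for $0\le t\le\eta$, and $\psi(t)=1$ for $t\ge\eta$. Note that $\psi(t)\le\kappa t$.

We maintain a point $w\in Z$, a laminar family $\mathcal L$ of sets tight for $w$, and a partition of $K$ into *active* arcs $T$, *kept* arcs $J$ and *dropped* arcs $X$. Initially $w=z$, $\mathcal L$ is the support of $y$, and all arcs are active. Define the potential
$$\Phi(w)=\tau\cdot w+\nu\sum_{a\in X}m(a)w_a+\sum_{I\subseteq T\cup J}\lambda_I\prod_{a\in I\cap T}\psi(w_a).$$
Its initial value is at most the sum of the first two terms on the right of (3).

Call the members of $\mathcal L\cup\{V\}$ *nodes*. The *bottom* of an arc is the smallest node containing its head. Its *top* is the smallest node containing both its ends. Let $Z(\mathcal L)$ be the face of $Z$ on which all members of $\mathcal L$ are tight.

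Each iteration replaces $w$ by a minimizer of $\Phi$ over $Z(\mathcal L)$. It then applies the first applicable rule below. If none applies, the process stops.

(R1) If an active arc has $w_a\ge\eta$, keep it.

(R2) If an active arc has $w_a=0$, drop it.

(R3) If a new tight set can be added to $\mathcal L$ without destroying laminarity, add it.

(R4) If the active arcs with top $W$ form a nonempty set of total value less than $\mu$, for some node $W$, drop them all.

The process is finite, since each rule shrinks $T$ or enlarges $\mathcal L$. Only (R4) can increase the potential.

*Claim 1. The total increase is at most $\nu\mu\sum_Sy_S$.*

An application of (R4) adds at most $\nu\sum m(a)w_a$, summed over the arcs it drops. By Proposition 2.2, this is $\nu$ times the integral over $t$ of the value of those dropped arcs that bridge $\mathcal S_t$. Here the layers are those of $y$, and their members always belong to $\mathcal L$. That value is less than $\mu$. So it suffices to show that at most $|\mathcal S_t|$ applications drop an arc bridging $\mathcal S_t$.

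Choose one such arc from each such application, and consider its top in the final family $\mathcal L$. This *final top* is the least common ancestor of two members of $\mathcal S_t$ in the final tree of nodes. There are at most $|\mathcal S_t|$ such ancestors. Moreover the chosen arcs have distinct final tops. To see this, let $a$ be dropped before $b$. When $a$ was dropped, $b$ was active and had a different top. At any moment, the top of an arc is the smallest current node containing its final top. So the final tops of $a$ and $b$ differ. This proves Claim 1.

*Claim 2. When the process stops, no arc is active.*

Suppose $T\ne\emptyset$. Every active arc has $0<w_a<\eta$. Put $v_a=1-w_a/\eta$, so that $0<v_a<1$. We first find many directions in which $w$ can move.

Form a network on the nodes, in which each fractional arc runs from its bottom to its top. For a vector $d$ on the fractional arcs and $S\in\mathcal L$, the quantity $\rho_d(S)$ equals the total net outflow of the nodes contained in $S$. This has two consequences. First, the restriction of $w$ to the fractional arcs has integer net outflow at every node. Second, by (R3) and Proposition 2.1(iii), $w$ can move both ways inside $Z(\mathcal L)$ along any circulation.

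Consider the connected components of the network with the active arcs removed, ignoring directions. Let $\mathcal W\subseteq\mathbf R^T$ be the space of vectors with zero net outflow from every component. Each vector of $\mathcal W$ extends to a circulation, by routing along spanning trees of the components.

Only components containing a top or a bottom of an active arc constrain $\mathcal W$. Since (R4) does not apply, at most $w(T)/\mu$ components contain such a top. Consider a component containing such a bottom but no such top. Its net outflow under $w$ is the value of the active arcs with bottom in it. This is a positive integer, so there are at most $w(T)$ such components. Therefore
$$\dim\mathcal W\ \ge\ |T|-(1+1/\mu)\,w(T)\ =\ \sum_{a\in T}v_a.\tag{4}$$

Since $w$ is a minimizer, $\Phi$ has nonnegative second derivative along the extension of any $d\in\mathcal W$. Let $\varphi=\ln\psi$, and let $P_I=\lambda_I\prod_{a\in I\cap T}\psi(w_a)>0$ for $I\subseteq T\cup J$. On $(0,\eta)$ we have $\varphi''<0$, and the second derivative equals
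$$\sum_IP_I\Big(\sum_{a\in I\cap T}\varphi'(w_a)d_a\Big)^2-\sum_{a\in T}\Big(\sum_{I\ni a}P_I\Big)|\varphi''(w_a)|\,d_a^2 .$$
Rescale the coordinates so that the second sum becomes the squared Euclidean norm. The first sum is then the quadratic form of a positive semidefinite matrix $M$ with diagonal entries
$$M_{aa}=\frac{\varphi'(w_a)^2}{|\varphi''(w_a)|}=\frac{2v_a^2}{1+v_a^2}<v_a .$$
This form is at least the squared norm on a subspace of dimension $\dim\mathcal W$. So at least $\dim\mathcal W$ eigenvalues of $M$ are at least 1. Hence $\dim\mathcal W\le\operatorname{tr}M<\sum_{a\in T} v_a$. This contradicts (4) and proves Claim 2.

With no active arcs, $\Phi$ is affine. By Proposition 2.1(i), its minimum over $Z(\mathcal L)$ is attained by a cover $B$. Let $B'=B\cap J$. The left side of (3) is at most the potential of $B$. By Claim 1, that is at most the right side of (3). □

### Following a sample

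Next we couple a set satisfying (ii) with an independent random set.

**Lemma 5.3** *Let $N$ be a finite set and let $x,z\in(0,1]^N$. Let $Y\subseteq N$ be random, with $\Pr[a\in Y]\ge z_a/2$ for all $a$ and $\Pr[I\subseteq Y]\le\prod_{a\in I}\kappa z_a$ for all $I$. For any weights $\omega\ge0$, we can couple $Y$ with a set $R$ containing each $a$ independently with probability $x_a$, so that*
$$\mathbf E\,\omega(Y\cap R)\ \ge\ \frac1{15\kappa}\sum_a\omega_a\min\{x_a,z_a\}.$$

**Proof:** Let $\omega'_a=\omega_a\min\{1,x_a/z_a\}$, and order $N$ by nonincreasing $\omega'$. Let $\pi_a$ be the conditional probability that $a\in Y$, given which earlier elements are in $Y$. Draw independent uniform numbers $\zeta_a\in[0,1]$. Going through $N$ in order, put $a$ in $Y$ if $\zeta_a<\pi_a$, and in $R$ if $\zeta_a<x_a$. Both sets have the required distributions, and
$$\mathbf E\,\omega(Y\cap R)=\sum_a\omega_a\mathbf E\min\{\pi_a,x_a\}\ \ge\ \sum_a\omega'_a\mathbf E\min\{\pi_a,z_a\}.\tag{5}$$

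Fix a prefix $N'$ of the order. Each outcome $I$ of $Y\cap N'$ has probability
$$\prod_{a\in I}\pi_a\prod_{a\in N'-I}(1-\pi_a)\ \le\ \prod_{a\in I}\kappa z_a .$$
Take logarithms and then expectations. Since $(1-\pi)\ln(1-\pi)\ge-\pi$, we get
$$\sum_{a\in N'}\mathbf E[\pi_a\ln(\pi_a/z_a)]\le(1+\ln\kappa)\sum_{a\in N'}\mathbf E\pi_a .$$
Let $q_a=\max\{0,\ln(\pi_a/z_a)\}$. We always have $\pi_a\ln(\pi_a/z_a)\ge-z_a/2$, and $z_a/2\le\mathbf E\pi_a$. So
$$\sum_{a\in N'}\mathbf E[\pi_aq_a]\le(2+\ln\kappa)\sum_{a\in N'}\mathbf E\pi_a .$$
The vector $\omega'$ is a nonnegative combination of prefixes. Hence the same inequality holds with both sums taken over $N$ and weighted by $\omega'$.

Finally, $\min\{\pi_a,z_a\}=\pi_a\exp(-q_a)$. Apply Jensen's inequality, weighting each element and outcome by $\omega'_a\pi_a$. It shows that the right side of (5) is at least
$$\frac{\exp(-2)}{\kappa}\sum_a\omega'_a\mathbf E\pi_a\ \ge\ \frac1{15\kappa}\sum_a\omega'_az_a .\qquad\square$$

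We combine the two lemmas. Define the *deficiency* $\Delta\ge0$ of a rooted problem to be $D+2U$ minus the cost of its cheapest cover.

**Lemma 5.4** *Consider a rooted problem of deficiency $\Delta$. Let $0<\mu\le1/2$, and let $\omega$ be weights on $E$ with $0\le\omega\le c$. There is a joint distribution of a sample $R$ and a cover $B$ such that $\mathbf E\,c(B)\le D+2U$ and*
$$\mathbf E\,\omega(R\cap\bar B)\ \ge\ \frac{\mu}{100}\Big(\sum_{e\in E}\omega_ex_e-4\Delta-4\mu(D+2U)\Big).$$

**Proof:** We first find a point of $Z$ whose dual loads most edges in both directions. Choose $z\in Z$ and $s\in\mathbf R^E$ to minimize $c\cdot z-\frac12c\cdot s$, subject to
$$0\le s_e\le x_e,\qquad s_e\le z_{uv},\qquad s_e\le z_{vu}\qquad(e=uv\in E).$$
Comparing with the feasible choice $z=\bar x$, $s=x$ gives
$$c\cdot z\ \le\ D+2U-\tfrac12(U-c\cdot s).$$
Hence $c\cdot z\le D+2U$ and $U-c\cdot s\le2\Delta$. Call an edge *short* if $s_e<x_e/2$. The sum of $c_ex_e$ over short edges is at most $4\Delta$.

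Take optimum Lagrange multipliers $\nu_a\ge0$ for the constraints $s_e\le z_a$, and put $\nu_a=0$ on the other arcs. Then $z$ minimizes $(c-\nu)\cdot z$ over $Z$. Also $s_e$ minimizes $(\nu_{uv}+\nu_{vu}-c_e/2)s_e$ over $[0,x_e]$. So $\nu_{uv}+\nu_{vu}\le c_e/2$ whenever $s_e>0$.

Obtain $y$ from Proposition 2.1(ii), with $c'=c-\nu$. Discard the sets entered by no fractional arc. Each fractional arc still has load $c_a-\nu_a$. Each remaining set is tight, so the fractional arcs entering it have total value at least 1. Therefore
$$\sum_Sy_S\ \le\sum_{a\text{ fractional}}z_a\ell(a)\ \le\ c\cdot z\ \le\ D+2U .$$
Apply Lemma 5.2 to $z$ and $y$. This gives $B'\subseteq B$ with $\mathbf E\,c(B)=c\cdot z\le D+2U$.

Consider an edge $e$ that is not short. Both its arcs have value at least $x_e/2$. We distinguish three cases.

*Case 1. An arc of $e$ has value 1.* Then $e\in\bar B$ always.

*Case 2. Both arcs are fractional, and both have $\Pr[a\in B']<z_a/2$.* Both arcs have load at least $c_e/2$, so both have $m(a)\ge c_e/2$. Each lies in $B-B'$ with probability at least $x_e/4$. So $e$ contributes at least $c_ex_e/4$ to $\mathbf E\,m(B-B')$. By Lemma 5.2(iii), the sum of $c_ex_e$ over these edges is at most $4\mu(D+2U)$.

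*Case 3. Both arcs are fractional, and one has $\Pr[a\in B']\ge z_a/2$.* Choose one such arc to represent $e$.

Let $N$ be the set of representatives, and apply Lemma 5.3 to $Y=B'\cap N$. Draw $B$ from its conditional distribution given $Y$. Put each edge outside Case 3 into $R$ independently, with probability $x_e$.

A Case 1 edge contributes $\omega_ex_e$ to $\mathbf E\,\omega(R\cap\bar B)$. The Case 3 edges together contribute at least $1/(30\kappa)$ times their sum of $\omega_ex_e$. Since $\kappa\le3/\mu$, this factor exceeds $\mu/100$. The remaining edges are short or belong to Case 2. As $\omega\le c$, their sum of $\omega_ex_e$ is at most $4\Delta+4\mu(D+2U)$. □

### Analysis of the algorithm

Two covers that follow the same sample might still use disjoint parts of it. We avoid this by letting them follow weakly correlated samples. Say that $R'$ is a *$\sigma$-copy* of a sample $R$ if, independently for each edge, its membership in $R'$ is copied from $R$ with probability $\sigma$ and drawn afresh otherwise. Then $R'$ is also a sample. The next fact is standard (see [15]).

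**Proposition 5.5** *Let $R'$ be a $\sigma$-copy of $R$. Let $g_1,g_2$ take values in $[0,1]$, with $\mathbf Eg_1(R)=\alpha$ and $\mathbf Eg_2(R')=\beta$. Then $\mathbf E[g_1(R)g_2(R')]\ge(\alpha\beta-\sigma^2)/2$.*

**Proof:** Expand $g_1$ and $g_2$ in the orthonormal basis
$$\chi_I(R)=\prod_{e\in I}\frac{\mathbf 1[e\in R]-x_e}{\sqrt{x_e(1-x_e)}}.$$
The expectation of $\chi_I(R)\chi_J(R')$ is $\sigma^{|I|}$ if $I=J$, and 0 otherwise. The two variances are at most $\alpha$ and $\beta$. By Cauchy–Schwarz, the covariance is at least $-\sigma\sqrt{\alpha\beta}\ge-(\alpha\beta+\sigma^2)/2$. □

We can now prove Theorem 5.1. If the algorithm stops in Step 1 there is nothing to show. Otherwise $D+U>0$, and we scale the costs so that $D+U=1$. Failure of the test in Step 1 means that the two deficiencies satisfy $2D+\Delta_1+\Delta_2<\varepsilon$. In particular $1-\varepsilon<U\le1$ and $D+2U\le2$. Define
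$$\alpha_e=\Pr[e\in\bar B_1\mid e\in R],\qquad \Gamma=\sum_{e\in E}c_ex_e\alpha_e=\mathbf E\,c(R\cap\bar B_1).$$

Apply Lemma 5.4 to the first problem, with $\omega=c$ and $\mu=1/16$. This couples $R$ with a cover $B$ such that
$$\mathbf E\,c(R\cap\bar B)\ge(1/2-5\varepsilon)/1600\ge3\cdot10^{-4}.$$
The cover $B_1$ is optimum for the discounted costs. A cover receives the discount once or twice on each edge of $R$ that it uses. So
$$c(B_1)-2\theta\,c(R\cap\bar B_1)\le c(B)-\theta\,c(R\cap\bar B).$$
Taking expectations,
$$\mathbf E\,c(B_1)\ \le\ D+2U-3\cdot10^{-4}\,\theta+2\theta\,\Gamma .\tag{6}$$

Next apply Lemma 5.4 to the second problem, with $\omega_e=c_e\alpha_e$ and $\mu=10^{-5}$. Call the resulting pair $(R',C)$, and let $\beta_e=\Pr[e\in\bar C\mid e\in R']$. Then $\mathbf E\,c(C)\le D+2U$ and
$$\sum_{e\in E}c_ex_e\alpha_e\beta_e\ \ge\ 10^{-7}(\Gamma-9\cdot10^{-5}).$$
Realize $R'$ as a $\sigma$-copy of the algorithm's sample $R$, with $\sigma=10^{-6}$. Draw $C$ from its conditional distribution given $R'$, using fresh randomness.

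Fix an edge $e$. It lies in $R\cap R'$ with probability at least $\sigma x_e$, and this event is independent of the other edges. Condition on it. Then the indicator of $e\in\bar B_1$ is a function of $R-e$, with mean $\alpha_e$. The conditional probability of $e\in\bar C$ is a function of $R'-e$, with mean $\beta_e$. Proposition 5.5, applied on $E-e$, gives
$$\Pr[e\in\bar B_1\cap\bar C]\ \ge\ \sigma x_e(\alpha_e\beta_e-\sigma^2)/2 .$$
Multiply by $c_e$ and sum. Since $U\le1$,
$$\mathbf E\,c(\bar B_1\cap\bar C)\ \ge\ \frac\sigma2\Big(10^{-7}(\Gamma-9\cdot10^{-5})-\sigma^2\Big)=2\theta\,(\Gamma-10^{-4}).\tag{7}$$

The cover $C$ is a candidate in Step 3, where it costs at most $c(C)-c(\bar B_1\cap\bar C)$. So the returned links cost at most $c(B_1)+c(C)-c(\bar B_1\cap\bar C)$. By (6) and (7), the expectation of this is at most
$$2D+4U-10^{-4}\,\theta\ \le\ 4-2.5\cdot10^{-18}.$$
This proves Theorem 5.1.
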